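\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\title{Extremal scaling constants of homogeneous measured sets.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hierarchy of Barvinok, Veomett and Lasserre approximates the convex hull of a measured set by projections of spectrahedra. Romero and Velasco measured the quality of its $k$-th level by a scaling constant, which they bounded for several sets with a transitive group of symmetries. We ask which such set is the hardest to approximate. We prove that, among all centrally symmetric orbits of compact groups in $\RR^N$, the sphere has the largest scaling constant at every level $k$, and that the orbits which tie with it are exactly the spherical $(2k+1)$-designs. The proof bounds the scaling constant of an orbit by its Hilbert function alone. Without central symmetry the sphere is far from being the worst case, but the same method gives error bounds for all orbits with optimal leading constants.
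\end{abstract}

\maketitle

\section{Introduction}
Many convex sets over which one would like to optimize are convex hulls of orbits. Traveling salesman polytopes, cut polytopes and unit balls of nuclear tensor norms are examples. Testing membership in these sets is hard, while integrating a polynomial over the orbit is often easy. A construction of Barvinok and Veomett~\cite{BV} and of Lasserre~\cite{La}, the BVL hierarchy, turns such integrals into an increasing sequence of semidefinitely representable subsets of the convex hull. Romero and Velasco~\cite{RV} call the dilation factor needed to recover the convex hull from the $k$-th of these sets its scaling constant. They show that it is the value of a semidefinite program when the set has enough symmetries.

The precise estimates available for this hierarchy treat one family at a time. They include traveling salesman polytopes~\cite{V,RV}, polynomials on the sphere~\cite{RV,dKL,FF} and polynomials on the binary cube~\cite{SL} (see~\cite{LS} for a survey). They rely on explicit counting or on explicit zonal harmonics. For arbitrary orbits, the closest earlier result is Barvinok's inequality~\cite{B02} between the maximum of a linear function and its moments, developed further in~\cite{BB}.

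In this article we ask: \emph{given the dimension and the level, which set with enough symmetries has the largest scaling constant?} We make three contributions. First, we answer the question for centrally symmetric sets, in every dimension and at every level, and we find all the extremal sets. Second, we bound the error of the hierarchy on any orbit using only the dimensions of its spaces of polynomials. Third, we show that the resulting bounds have the best leading constants for general orbits, and that the answer to the question changes when central symmetry is dropped.

We now fix notation and state these results.

\begin{definition}
Let $N\geq 2$. A homogeneous set in $\RR^N$ is an orbit $X$ of a compact group $H$ of affine maps whose affine hull is $\RR^N$, together with its invariant probability measure $\mu$. We place the origin at the barycenter of $\mu$ and use the inner product for which $\int_X\langle x,y\rangle^2d\mu(x)=|y|^2/N$ for all $y$. Then $H\subseteq O(N)$ and $X\subseteq S^{N-1}$. We call $X$ centrally symmetric if $X=-X$. We call it a $t$-design if $\mu$ and the uniform probability measure $\sigma$ on $S^{N-1}$ give the same integral to every polynomial of degree at most $t$.
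\end{definition}

\begin{definition}
Let $\FF_k$ be the space of polynomials of degree at most $k$ restricted to $X$, and let $\Sigma_k$ be the cone of sums of squares of its elements. Put $B:={\rm conv}(X)$ and
\[B(\FF_k):=\left\{\int_X x\,s(x)\,d\mu(x) : s\in\Sigma_k,\ \int_X s\,d\mu=1\right\}\subseteq B.\]
For $k\geq1$ the scaling constant $\alpha(\FF_k)$ is the least $\alpha$ such that $B\subseteq\alpha B(\FF_k)$.
\end{definition}

These are the objects attached in~\cite{RV} to the map $\phi(x)=(1,x)$ and the forms of degree $k$ in $\phi$. Conversely, the image of a measured set with enough symmetries in the sense of~\cite{RV} is an orbit of a compact group.

For an affine function $f$, let $T_f$ be multiplication by $f$ followed by orthogonal projection to $\FF_k\subseteq L^2(\mu)$, viewed as an operator on $\FF_k$. The maximum of $f$ on $B(\FF_k)$ is the largest eigenvalue $\lmax(T_f)$. Hence, writing $f_{\max}$ and $f_{\min}$ for the extreme values of $f$ on $X$,
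\begin{equation}\label{Eq: alpha}
\alpha(\FF_k)=\sup\left\{f_{\max}/\lmax(T_f) : f\neq0\text{ linear}\right\}.
\end{equation}

Let $G_j$ be the Gegenbauer polynomials, which are orthogonal for the weight $(1-t^2)^{(N-3)/2}$ on $[-1,1]$, normalized by $G_j(1)=1$. Let $\xi_{N,k}$ be the largest zero of $G_{k+1}$. Our main result, proven in Section~\ref{Sec: Comparison}, is the following.

\begin{theorem}\label{Thm: Main}
Every centrally symmetric homogeneous set $X\subseteq\RR^N$ satisfies
\[\alpha(\FF_k)\leq\frac{1}{\xi_{N,k}}\qquad\text{for all $k\geq1$.}\]
Equality holds at level $k$ if and only if $X$ is a $(2k+1)$-design. In particular, the sphere $S^{N-1}$ has the largest scaling constant at every level.
\end{theorem}

The bound equals $\sqrt N$ for $k=1$, the factor in John's ellipsoid theorem, and $\sqrt{(N+2)/3}$ for $k=2$. It is asymptotic to $\frac12\sqrt{N/k}$ when $k\to\infty$ and $k=o(N)$, and it is $1+O(k^{-2})$ for fixed $N$.

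\begin{remark}
Barvinok~\cite{B02} proves $\max_X|f|\leq\binom{N+k-1}{k}^{1/2k}\|f\|_{L^{2k}(\mu)}$ for linear $f$. Testing $T_f$ on the span of $f^{k-1}$ and $f^k$ shows that the same factor bounds $\alpha(\FF_k)$ when $X=-X$. In the two regimes above this factor is about $\sqrt{eN/k}$ and $1+O(\log k/k)$. A refinement by Chebyshev polynomials, used in~\cite{B14} for approximation by polytopes, gives about $\frac12\sqrt{eN/k}$ in the first regime and still loses a logarithmic factor in the second.

For the special functions $f=\langle v,\cdot\rangle$ with $v\in X$, the inequality $\lmax(T_f)\geq\xi_{N,k}$ follows from the positive definiteness of Levenshtein's polynomials~\cite{Le}. That argument does not apply to the other directions in~\eqref{Eq: alpha}.
\end{remark}

Theorem~\ref{Thm: Main} comes from a finer bound, which uses the Hilbert function of $X$.

\begin{definition}\label{Def: xi}
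Let $c=(c_j)_{j\geq0}$ be a nonnegative sequence with $c_0=1$. For $w=(w_0,\dots,w_k)$ put $w_{k+1}:=0$ and
\[A_c(w):=\sum_{j=0}^kc_j(w_j^2+w_{j+1}^2),\qquad M_c(w):=2\sum_{j=0}^kc_jw_jw_{j+1}.\]
Define $\xi_k(c)\in(0,1]$ as the maximum of $M_c(w)$ subject to $A_c(w)=1$.
\end{definition}

Thus $\xi_k(c)$ is the largest eigenvalue of a tridiagonal matrix of size at most $k+1$. Let $\EE_j$ be the space of forms of degree $j$ restricted to $X$. Spaces and sequences are zero at negative indices. We attach two sequences to $X$,
\[c_j:=\dim\EE_j-\dim\EE_{j-1}\qquad\text{and}\qquad d_j:=\dim\FF_j-\dim\FF_{j-1}.\]

\begin{theorem}\label{Thm: Hilbert}
Let $X\subseteq\RR^N$ be a homogeneous set and let $k\geq1$.
\begin{enumerate}
\item If $X$ is centrally symmetric then $\alpha(\FF_k)\leq1/\xi_k(c)$.
\item In general, with $\tau:=1/\xi_k(d)$, we have the inclusion in a Minkowski sum
\[B\subseteq\frac{\tau+1}{2}B(\FF_k)+\frac{\tau-1}{2}\bigl(-B(\FF_k)\bigr).\]
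\item The inequalities $\xi_k(c)\geq\xi_{N,k}$ and $\xi_k(d)\geq\xi_{N+1,k}$ always hold.
\end{enumerate}
\end{theorem}

\begin{cor}\label{Cor: All}
Let $f$ be a linear function on a homogeneous set $X\subseteq\RR^N$, not necessarily centrally symmetric. Then:
\begin{enumerate}
\item $\|T_f\|\geq\xi_{N,k}\max_X|f|$, with equality on the sphere.
\item The function $\max_X|f|+\xi_{N,k}f$ lies in $\Sigma_k$.
\item $\displaystyle\lmax(T_f)-f_{\min}\geq\frac{2\xi_{N+1,k}}{1+\xi_{N+1,k}}\,(f_{\max}-f_{\min})$.
\end{enumerate}
\end{cor}

Part (2) controls the outer sum of squares hierarchy as well. For centrally symmetric $X$ it says that the $k$-th theta body~\cite{GPT} of $X$ lies in $\xi_{N,k}^{-1}B$.

Section~\ref{Sec: Applications} contains two applications. The first concerns a fixed set and high levels. Let $\rho\geq 1$ be the least number with $-B\subseteq\rho B$. Let $\Lambda_m$ be the first Dirichlet eigenvalue of the unit ball in $\RR^m$, which is the square of the first positive zero of the Bessel function $J_{m/2-1}$.

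\begin{theorem}\label{Thm: Rate}
Let $X$ be a homogeneous set whose dimension as a manifold is $m\geq1$.
\begin{enumerate}
\item For every $k\geq 1$ we have $\alpha(\FF_k)\geq1/\cos\frac{\pi}{2k+2}$, with equality for the circle.
\item We have $\limsup_{k\to\infty}k^2(\alpha(\FF_k)-1)\leq(1+\rho)\Lambda_m/4$. For every $m\geq1$ and every odd integer $\rho\geq1$ some homogeneous set attains equality.
\end{enumerate}
\end{theorem}

So the circle is the easiest infinite orbit, and $\alpha(\FF_k)-1$ has exact order $k^{-2}$ on every infinite orbit. The second application concerns levels below the dimension. For a set $\Omega$ of $N$ nonzero vectors in $\mathbb F_2^r$ let
\[X_\Omega:=\left\{\left((-1)^{a\cdot x}\right)_{a\in\Omega}:x\in\mathbb F_2^r\right\}\subseteq\RR^N.\]
These sets are homogeneous. Their convex hulls include the cut polytopes of all graphs with $N$ edges.

\begin{theorem}\label{Thm: Low}
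For homogeneous sets which need not be centrally symmetric:
\begin{enumerate}
\item When $k\to\infty$ and $k=o(N)$, the factor in Corollary~\ref{Cor: All}(3) is $(4+o(1))\sqrt{k/N}$. The constant $4$ cannot be increased.
\item Every homogeneous set satisfies $\alpha(\FF_k)\leq\min\left\{N,\,1+\frac{N+1}{2}(\xi_{N+1,k}^{-1}-1)\right\}$.
\item Every set $X_\Omega$ satisfies $\alpha(\FF_k)\leq12N/k$ for $1\leq k\leq N$. If $(N+1)/(16k+1)$ is a power of two, some $X_\Omega$ has $\alpha(\FF_k)\geq N/(17k)$.
\end{enumerate}
\end{theorem}

By part (3), central symmetry cannot be removed from Theorem~\ref{Thm: Main}, and the worst case among the sets $X_\Omega$ has order $N/k$. We have not determined the worst scaling constant among all homogeneous sets. In particular we do not know whether $\alpha(\FF_k)=O(N/k)$ always holds for $k\leq N$.

\section{Comparison results for BVL hierarchies.}\label{Sec: Comparison}
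In this section we prove Theorems~\ref{Thm: Main} and~\ref{Thm: Hilbert}. For centrally symmetric $X$ and $v\in X$ we build a square whose barycenter is an exact multiple of $v$. The multiple depends only on the Hilbert function, which we then compare with that of the sphere. Inner products and norms of functions are those of $L^2(\mu)$.

\subsection{Reproducing kernels}
A finite-dimensional space $\GG$ of continuous functions on $X$, with orthonormal basis $(q_i)$, has the reproducing kernel $\kappa(v,x)=\sum_iq_i(v)q_i(x)$. It satisfies $\langle\kappa(v,\cdot),q\rangle=q(v)$ for $q\in\GG$. If $\GG$ is $H$-invariant then $\kappa(v,v)$ is constant on $X$, and integration gives $\kappa(v,v)=\dim\GG$. This fact also underlies~\cite{B02,BB}.

We treat two settings together:
\begin{itemize}
\item[(E)] $\GG_j=\EE_j$, the function $f$ is linear, and $b=c$;
\item[(F)] $\GG_j=\FF_j$, the function $f$ is affine, and $b=d$.
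\end{itemize}
In both we have $f\GG_j\subseteq\GG_{j+1}$ and, since $|x|^2=1$ on $X$, also $\GG_j\subseteq\GG_{j+2}$. Let $\kappa_j$ be the kernel of $\GG_j$. Then $z_j:=\kappa_j-\kappa_{j-2}$ is the kernel of $\HH_j:=\GG_j\cap\GG_{j-2}^\perp$, a space of dimension $b_j+b_{j-1}$. For $w\in\RR^{k+1}$ define
\[P:=\sum_{\substack{0\leq j\leq k\\ j\text{ even}}}w_jz_j,\qquad Q:=\sum_{\substack{0\leq j\leq k\\ j\text{ odd}}}w_jz_j.\]
These kernels are symmetric and lie in $\FF_k$ in each variable.

A product of two reproducing kernels of different degrees reproduces functions of low degree, as in the classical de la Vall\'ee Poussin kernel. The splitting by parity ensures that $PQ$ contains only such products.

\begin{lemma}\label{Lem: Kernel}
In either setting, for every $v\in X$,
\begin{align*}
\int_X\left(P(v,x)^2+Q(v,x)^2\right)d\mu(x)&=A_b(w),\\
2\int_Xf(x)P(v,x)Q(v,x)\,d\mu(x)&=M_b(w)f(v).
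\end{align*}
\end{lemma}

\begin{proof}
Fix $v$ and regard all kernels as functions of $x$. The $z_j$ with indices of the same parity are orthogonal, and $\|z_j\|^2=b_j+b_{j-1}$. This gives the first identity.

Put $g_j:=\dim\GG_j$. If $i<j$ and $j-i$ is odd, then $f\kappa_i\in\GG_j$, so
\[\langle f\kappa_i,\kappa_j\rangle=f(v)\kappa_i(v,v)=f(v)g_i.\]
Expanding $z_j=\kappa_j-\kappa_{j-2}$ and $z_{j+1}=\kappa_{j+1}-\kappa_{j-1}$ we obtain
\begin{equation}\label{Eq: adjacent}
\langle fz_j,z_{j+1}\rangle=f(v)(g_j-g_{j-1}-g_{j-2}+g_{j-2})=f(v)b_j.
\end{equation}
If $j-i\geq3$ is odd, then $fz_i\in\GG_{j-2}$ is orthogonal to $z_j$. Summing over all pairs of indices of opposite parity gives the second identity.
\end{proof}

\subsection{Hilbert functions}
On the sphere the sequence $c$ equals $\bar c_j:=\binom{N+j-2}{j}$, which satisfies $(j+1)\bar c_{j+1}=(j+N-1)\bar c_j$. The next lemma, a weak form of Macaulay's growth theorem, says that no homogeneous set has faster growth.

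\begin{lemma}\label{Lem: Growth}
For every homogeneous set in $\RR^N$ the sequences $c$ and $d$ are nonnegative, and for $j\geq0$,
\[(j+1)c_{j+1}\leq(j+N-1)c_j,\qquad(j+1)d_{j+1}\leq(j+N)d_j.\]
\end{lemma}

\begin{proof}
Consider a graded quotient of a polynomial ring in $n$ variables. Its standard monomials for a monomial order form a basis which is closed under division~\cite[Theorem 15.3]{E}. Let $\Gamma_j$ be the set of exponents of those of degree $j$. Give weight $\beta_i+1$ to each pair $(\beta,i)$ with $\beta\in\Gamma_j$ and $\beta+e_i\in\Gamma_{j+1}$. The pairs with a given value of $\beta+e_i$ have total weight $j+1$. The pairs with a given $\beta$ have total weight at most $j+n$. Hence $(j+1)|\Gamma_{j+1}|\leq(j+n)|\Gamma_j|$.

For $d$, apply this with $n=N$ to the algebra $\bigoplus_j\FF_j/\FF_{j-1}$.

For $c$, note that $X$ is a real analytic manifold with finitely many components. Choose a linear function $\ell$ which vanishes identically on none of them. Then $\ell\neq0$ on a dense subset of $X$, so $\ell$ is not a zero divisor in the graded algebra $R:=\bigoplus_j\EE_j$. Therefore $c$ is the Hilbert function of $R/\ell R$, and we apply the inequality with $n=N-1$.
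\end{proof}

Slower growth forces a larger eigenvalue. This is a discrete counterpart of Cheng's comparison theorem~\cite{Ch}, and like that theorem it is proven by transplanting the eigenfunction of the model space.

\begin{lemma}\label{Lem: Compare}
Put $\xi:=\xi_{N,k}$ and $w_j:=G_j(\xi)$. Then $w_0>w_1>\dots>w_{k+1}=0$. Let $c$ be a nonnegative sequence with $c_0=1$ such that $c_j/\bar c_j$ is nonincreasing. Then $M_c(w)\geq\xi A_c(w)$, with equality if and only if $c_j=\bar c_j$ for all $j\leq k$.
\end{lemma}

\begin{proof}
The three-term recurrence of the Gegenbauer polynomials~\cite[\S4.7]{Sz} reads
\begin{equation}\label{Eq: rec}
(\bar c_j+\bar c_{j-1})\,t\,G_j(t)=\bar c_jG_{j+1}(t)+\bar c_{j-1}G_{j-1}(t),\qquad j\geq0.
\end{equation}
By interlacing of zeros, $w_j>0$ for $j\leq k$. Summing~\eqref{Eq: rec} at $t=\xi$ gives, for $j\leq k$,
\[\bar c_j(w_j-w_{j+1})=(1-\xi)\sum_{i=0}^j(\bar c_i+\bar c_{i-1})w_i>0,\]
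which proves the first claim.

Define $\eta_j:=\bar c_jw_{j+1}(w_j-\xi w_{j+1})$ and $\eta_{-1}:=0$. Then $\eta_j>0$ for $0\leq j<k$, and $\eta_k=0$. Multiplying~\eqref{Eq: rec} at $t=\xi$ by $w_j$ shows that $\eta_{j-1}=\bar c_jw_j(\xi w_j-w_{j+1})$, so
\[\eta_j-\eta_{j-1}=\bar c_j\left(2w_jw_{j+1}-\xi w_j^2-\xi w_{j+1}^2\right).\]
With $r_j:=c_j/\bar c_j$, summation by parts yields
\[M_c(w)-\xi A_c(w)=\sum_{j=0}^kr_j(\eta_j-\eta_{j-1})=\sum_{j=0}^{k-1}\eta_j(r_j-r_{j+1})\geq0.\]
Equality holds exactly when $r_k=\dots=r_0=1$.
\end{proof}

\subsection{Scaling constants}
\begin{proof}[Proof of Theorem~\ref{Thm: Hilbert}]
Fix $v\in X$ and regard $P$ and $Q$ as functions of $x$.

(1) Work in setting (E) and choose $w$ with $A_c(w)=1$ and $M_c(w)=\xi_k(c)$. The map $x\mapsto-x$ commutes with $H$, so it preserves $\mu$. The function $P$ is even and $Q$ is odd. By Lemma~\ref{Lem: Kernel}, the polynomial $p:=P+Q\in\FF_k$ therefore satisfies
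\begin{equation}\label{Eq: square}
\int_Xp^2d\mu=A_c(w),\qquad\int_Xfp^2d\mu=M_c(w)f(v)\quad\text{for every linear $f$.}
\end{equation}
Hence $\xi_k(c)v\in B(\FF_k)$. As $v$ is arbitrary and $B(\FF_k)$ is convex, $\xi_k(c)B\subseteq B(\FF_k)$.

(2) Work in setting (F) and choose $w$ with $A_d(w)=1$ and $M_d(w)=1/\tau$. Let $s_\pm:=(P\pm Q)^2$. Lemma~\ref{Lem: Kernel}, applied to $f=1$ and to the coordinate functions, gives
\[\int_Xs_\pm\,d\mu=1\pm\frac1\tau,\qquad\int_Xx\,(s_+-s_-)\,d\mu=\frac2\tau\,v.\]
Write $\int_Xx\,s_\pm\,d\mu=(1\pm1/\tau)y_\pm$ with $y_\pm\in B(\FF_k)$, taking $y_-=0$ if $\tau=1$. Then $v=\frac{\tau+1}{2}y_+-\frac{\tau-1}{2}y_-$, and the inclusion follows by convexity.

(3) Combine Lemmas~\ref{Lem: Growth} and~\ref{Lem: Compare}, using the latter in dimension $N$ for $c$ and in dimension $N+1$ for $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: Main}]
Put $\xi:=\xi_{N,k}$. The inequality is given by parts (1) and (3) of Theorem~\ref{Thm: Hilbert}. It remains to determine when equality holds.

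Suppose that $X$ is a $(2k+1)$-design. We use Gauss quadrature, as de Klerk and Laurent~\cite{dKL} do for the sphere. Let $y$ be a unit vector and $p$ a polynomial of degree at most $k$. On $S^{N-1}$, the average of $p^2$ over the stabilizer of $y$ in $O(N)$ equals $q(\langle y,x\rangle)$, where $q$ is a polynomial of degree at most $2k$ which is nonnegative on $[-1,1]$. Thus
\[\int_X(\xi-\langle y,x\rangle)p^2d\mu=\int_{S^{N-1}}(\xi-\langle y,x\rangle)\,q(\langle y,x\rangle)\,d\sigma.\]
Gauss quadrature at the zeros of $G_{k+1}$ is exact in degree $2k+1$, has positive weights, and has its nodes in $[-1,\xi]$. So the integral is nonnegative, and $B(\FF_k)$ lies in the ball of radius $\xi$. Since $X\subseteq S^{N-1}$, we get $\alpha(\FF_k)\geq1/\xi$.

Conversely, suppose that $\alpha(\FF_k)=1/\xi$. Then $\xi_k(c)=\xi$, so $c_j=\bar c_j$ for $j\leq k$ by Lemma~\ref{Lem: Compare}. Fix $v\in X$. The point $\xi v$ lies on the boundary of $B(\FF_k)$. Otherwise a larger multiple of $v$, and by invariance of $B$, would lie in $B(\FF_k)$. The origin is interior to $B(\FF_k)$ because $\xi B\subseteq B(\FF_k)$. Hence there is a linear function $f$ with $f(v)=1$ and $\lmax(T_f)=\xi$.

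Work in setting (E) with $w_j=G_j(\xi)$. By~\eqref{Eq: square} and Lemma~\ref{Lem: Compare}, the function $p=\sum_{j\leq k}w_jz_j$ maximizes the Rayleigh quotient of $T_f$. Therefore
\begin{equation}\label{Eq: eigen}
T_fp=\xi p.
\end{equation}
We will deduce that $z_j$ is a multiple of $G_j(f)$ for $j\leq k$.

By parity all the spaces $\HH_j$ are mutually orthogonal, and $\FF_k=\bigoplus_{j\leq k}\HH_j$. Moreover $f\HH_j\subseteq\HH_{j-1}\oplus\HH_{j+1}$, since $f\HH_j$ lies in $\EE_{j+1}$ and is orthogonal to $\EE_{j-3}$. Let $U_j$ and $W_j$ be the components in $\HH_j$ of $fz_{j-1}$ and $fz_{j+1}$ respectively. For $q\in\HH_j$,
\[\langle U_j+W_j,q\rangle=\langle z_{j-1}+z_{j+1},fq\rangle=f(v)q(v)=\langle z_j,q\rangle,\]
so $U_j+W_j=z_j$. For $1\leq j\leq k$, the component of~\eqref{Eq: eigen} in $\HH_j$ is
\[w_{j-1}U_j+w_{j+1}W_j=\xi w_jz_j.\]
As $w_{j-1}\neq w_{j+1}$, these two equations show that $U_j$ and $W_j$ are multiples of $z_j$. This is also true for $j=0$, because $U_0=0$.

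Put $y_j:=z_j/(\bar c_j+\bar c_{j-1})$ for $0\leq j\leq k$, so that $\langle y_j,z_j\rangle=1$. By~\eqref{Eq: adjacent} we have $U_j=\bar c_{j-1}y_j$ and $W_j=\bar c_jy_j$. The identity $fz_j=U_{j+1}+W_{j-1}$ becomes
\[(\bar c_j+\bar c_{j-1})fy_j=\bar c_jy_{j+1}+\bar c_{j-1}y_{j-1},\qquad0\leq j<k.\]
This is the recurrence~\eqref{Eq: rec}, and $y_0=1$. Hence $y_j=G_j(f)$ for $j\leq k$. Our choice of inner product gives $z_1=N\langle v,\cdot\rangle$, so $f=y_1=\langle v,\cdot\rangle$. It follows that
\[\int_XG_i(\langle v,x\rangle)G_j(\langle v,x\rangle)\,d\mu(x)=\frac{\delta_{ij}}{\bar c_j+\bar c_{j-1}},\qquad0\leq i,j\leq k.\]
These are also the orthogonality relations for $\sigma$, and the products $G_iG_j$ span the polynomials of degree at most $2k$. So for every $v\in X$ the integral $\int\langle v,x\rangle^{2k}d\mu(x)$ equals the constant $\gamma:=\int\langle v,x\rangle^{2k}d\sigma(x)$. As in the equality case of Sidelnikov's inequality~\cite{Si}, we conclude that
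\[\left|\int x^{\otimes2k}d\mu-\int x^{\otimes2k}d\sigma\right|^2=\gamma-2\gamma+\gamma=0.\]
Thus $\mu$ and $\sigma$ agree on forms of degree $2k$. Multiplying by powers of $|x|^2$, they agree on forms of smaller even degree. Both vanish on odd forms, so $X$ is a $(2k+1)$-design.
\end{proof}

\begin{example}
The $240$ roots of $E_8$ form a $7$-design, and the $196560$ minimal vectors of the Leech lattice form an $11$-design~\cite{DGS}. Their scaling constants are therefore as large as possible for $k\leq3$ and $k\leq5$ respectively. At the next level both hierarchies are exact. Indeed $\dim\EE_3=\binom{10}{3}$ in the first case and $\dim\EE_5=\binom{28}{5}$ in the second, and these numbers equal $|X|/2$. So $c_k=0$ at the next level, and a constant vector $w$ gives $\xi_k(c)=1$.
\end{example}

\begin{proof}[Proof of Corollary~\ref{Cor: All}]
For (1) and (2), work in setting (E) with $A_c(w)=1$ and $M_c(w)=\xi_k(c)\geq\xi_{N,k}$. Let $s_\pm:=(P\pm Q)^2$.

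(1) By Lemma~\ref{Lem: Kernel}, for every $v\in X$,
\[2\xi_k(c)|f(v)|=\left|\int_Xf\,(s_+-s_-)\,d\mu\right|\leq\|T_f\|\int_X(s_++s_-)\,d\mu=2\|T_f\|.\]
On the sphere $B(\FF_k)$ is the ball of radius $\xi_{N,k}$, by the previous proof, so equality holds there.

(2) Let $f$ be linear with $|f|\leq1$ on $X$. By Lemma~\ref{Lem: Kernel},
\[1+\xi_k(c)f(v)=\int_X\left(\frac{1+f(x)}{2}\,s_+(v,x)+\frac{1-f(x)}{2}\,s_-(v,x)\right)d\mu(x).\]
For each $x$ the integrand, as a function of $v$, has a positive semidefinite Gram matrix on $\FF_k$ which depends continuously on $x$. So the integral lies in $\Sigma_k$. For general $f\neq0$, apply this to $\xi_{N,k}f/(\xi_k(c)\max_X|f|)$.

(3) Theorem~\ref{Thm: Hilbert}(2) and $B(\FF_k)\subseteq B$ give
\begin{equation}\label{Eq: range}
f_{\max}\leq\frac{\tau+1}{2}\lmax(T_f)-\frac{\tau-1}{2}f_{\min}.
\end{equation}
Subtract $f_{\min}$ from both sides and use $\tau\leq1/\xi_{N+1,k}$.
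\end{proof}

\section{Applications}\label{Sec: Applications}
We now prove Theorems~\ref{Thm: Rate} and~\ref{Thm: Low}. Both use the following construction. If $Y\subseteq\RR^M$ is homogeneous under $H$, its $n$-fold join is
\[Y^{*n}:=\{e_i\otimes(1,y):1\leq i\leq n,\ y\in Y\}\subseteq\RR^n\otimes\RR^{M+1}.\]
It is homogeneous under the wreath product $H\wr S_n$, and its affine hull has dimension $n(M+1)-1$.

\begin{lemma}\label{Lem: Join}
Passing from $Y$ to $Y^{*n}$ multiplies both $\alpha(\FF_k)-1$ and $\rho+1$ by $n$.
\end{lemma}

\begin{proof}
Let $u$ range over the affine functions of mean one on a homogeneous set. Writing $u=1-f$ with $f$ linear, we get from~\eqref{Eq: alpha} and the definition of $\rho$ that
\[\alpha(\FF_k)-1=\sup\{-u_{\min}:T_u\succeq0\},\qquad\rho+1=\sup\{u_{\max}:u\geq0\}.\]
The first formula is that of~\cite{RV}.

An affine function on $Y^{*n}$ is an arbitrary $n$-tuple $(u_i)$ of affine functions on $Y$. Consequently, for $k\geq1$, an element of $\FF_k$ is an arbitrary $n$-tuple of polynomials of degree at most $k$ on $Y$. So each of the conditions $T_u\succeq0$ and $u\geq0$ holds if and only if it holds for every $u_i$. In both cases the means of the $u_i$ are nonnegative and add up to $n$. Each supremum is therefore obtained by giving one $u_i$ mean $n$ and setting the others equal to zero.
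\end{proof}

\subsection{Rates of convergence.}
\begin{proof}[Proof of Theorem~\ref{Thm: Rate}]
(1) We adapt the bound of Haagerup and de la Harpe~\cite{HH} on the numerical radius of a nilpotent contraction. The compact Lie group $H\subseteq O(N)$ is infinite, so it contains a circle $\{R_\theta\}$. Let $a\geq1$ be the largest weight of this circle on the complex linear functions. Choose a complex linear function $\zeta$ with $\zeta(R_\theta x)=e^{ia\theta}\zeta(x)$ and $\max_X|\zeta|=1$. Then $f:={\rm Re}\,\zeta$ has $f_{\max}=1$.

Every $p\in\FF_k$ is an orthogonal sum of complex functions $p_l$ of weights $|l|\leq ak$. Hence
\[\int_Xfp^2d\mu={\rm Re}\sum_l\int_X\zeta\,p_l\,\overline{p_{l+a}}\,d\mu\leq\sum_l\|p_l\|\,\|p_{l+a}\|\leq\cos\left(\frac{\pi}{2k+2}\right)\|p\|^2.\]
For the last step, note that a residue class modulo $a$ meets $[-ak,ak]$ in at most $2k+1$ points, and that the path on $2k+1$ vertices has largest eigenvalue $2\cos\frac{\pi}{2k+2}$. The bound follows from~\eqref{Eq: alpha}. The circle attains it by Theorem~\ref{Thm: Main}, since $\xi_{2,k}=\cos\frac{\pi}{2k+2}$.

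(2) An orbit of a compact linear group is a real algebraic set. So $\dim\FF_j$ is eventually a polynomial in $j$ of degree $m$, and $d_j$ is asymptotic to a positive multiple of $j^{m-1}$. Let $\psi(|x|)$ be the first Dirichlet eigenfunction of the unit ball in $\RR^m$, and put $w_j:=\psi(j/(k+1))$. Comparing sums with integrals,
\[1-\xi_k(d)\leq\frac{\sum_{j\leq k}d_j(w_j-w_{j+1})^2}{\sum_{j\leq k}d_j(w_j^2+w_{j+1}^2)}=\frac{1+o(1)}{2k^2}\cdot\frac{\int_0^1\psi'(r)^2r^{m-1}dr}{\int_0^1\psi(r)^2r^{m-1}dr}=\frac{\Lambda_m+o(1)}{2k^2}.\]
Thus $\tau-1\leq(\Lambda_m+o(1))/(2k^2)$. Inserting $-f_{\min}\leq\rho f_{\max}$ in~\eqref{Eq: range} shows that, as soon as $\rho(\tau-1)<2$,
\[\alpha(\FF_k)-1\leq\frac{(1+\rho)(\tau-1)}{2-\rho(\tau-1)}.\]
This proves the inequality.

By Lemma~\ref{Lem: Join} and Theorem~\ref{Thm: Main}, the $n$-fold join of $S^m$ has $\rho=2n-1$ and $\alpha(\FF_k)-1=n(\xi_{m+1,k}^{-1}-1)$. The asymptotics of extreme zeros of Jacobi polynomials~\cite[Theorem 8.1.2]{Sz} give $k^2(1-\xi_{m+1,k})\to\Lambda_m/2$. So this set attains equality.
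\end{proof}

\subsection{Sets without central symmetry.}
We use a standard fact about product probability spaces. Let $E_i$ denote averaging over the $i$-th coordinate. If $p$ is a sum of functions of at most $k$ coordinates each, then expanding $p$ in a product orthonormal basis gives
\begin{equation}\label{Eq: influence}
\sum_i\|p-E_ip\|^2\leq k\|p\|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Thm: Low}]
(1) Let $N\geq3$. By~\eqref{Eq: rec}, $\xi_{N,k}$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries
\[\sqrt{\frac{(j+1)(j+N-2)}{(2j+N-2)(2j+N)}},\qquad0\leq j<k.\]
All these entries are at most $\sqrt{k/N}$. When $k\to\infty$ and $k=o(N)$, the last $\lfloor\sqrt k\rfloor$ of them are $(1+o(1))\sqrt{k/N}$. Hence $\xi_{N,k}=(2+o(1))\sqrt{k/N}$, which gives the first claim.

For the second, let $r:=kn$ and let $X=\{1,\dots,n\}^r$ be the vertex set of a product of $r$ simplices, so that $N=kn(n-1)$. Let $f_i$ be the indicator function of $\{x_i=1\}$. The affine function $f:=\frac1r\sum_if_i$ has $f_{\min}=0$ and $f_{\max}=1$. For a unit vector $p\in\FF_k$,
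\[\|f_ip\|\leq\|f_iE_ip\|+\|p-E_ip\|\leq n^{-1/2}+\|p-E_ip\|.\]
By~\eqref{Eq: influence} and the triangle inequality,
\[\int_Xfp^2d\mu=\frac1r\sum_i\|f_ip\|^2\leq\left(\frac{1}{\sqrt n}+\sqrt{\frac kr}\right)^2=\frac4n\leq4\sqrt{\frac kN}.\]
Subtracting a constant from $f$ changes neither side of Corollary~\ref{Cor: All}(3). Letting $k$ and $n$ tend to infinity shows that $4$ cannot be increased.

(2) For $v\in X$, the density $\frac12|x+v|^2=1+\langle v,x\rangle$ lies in $\Sigma_1$ and has barycenter $v/N$. So $\alpha(\FF_k)\leq N$.

The centroid of the convex body $B(\FF_k)$ is fixed by $H$. It is therefore the origin, since a fixed vector defines a linear function which is constant on $X$. By Minkowski's inequality for the centroid, $-B(\FF_k)\subseteq NB(\FF_k)$. The second bound now follows from parts (2) and (3) of Theorem~\ref{Thm: Hilbert}.

(3) Write $\chi_a(x):=(-1)^{a\cdot x}$. Call $S\subseteq\Omega$ closed if its span $K$ satisfies $K\cap\Omega=S$. For a closed set $S$ consider $s:=\sum_{a\in K}\chi_a$. This function is the product of the factors $1+\chi_a$ over a basis of $K$ contained in $S$. It satisfies $s^2=|K|s$, has mean one, and has as barycenter the indicator vector $\mathbf 1_S$. Hence $\mathbf 1_S\in B(\FF_k)$ whenever $S$ is closed and $|S|\leq k$. This applies in particular to the empty set and to all singletons.

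We average these points by linear hashing. Choose an integer $t\geq1$ such that $q:=2^{-t}$ satisfies $k/4<qN\leq k/2$. Let $L:\mathbb F_2^r\to\mathbb F_2^t$ be a uniformly random linear map, and let $S:=\Omega\cap\ker L$. This set is closed. The events $a\in S$ have probability $q$ and are pairwise independent, so $|S|$ has mean $qN$ and variance at most $k/2$. If $|S|>k$ then $(|S|-qN)^2\geq|S|^2/4\geq k|S|/4$. Therefore
\[\sum_{a\in\Omega}\Pr\left(a\in S,\ |S|>k\right)\leq\frac4k\,{\rm Var}|S|\leq2.\]
Now
\[q\mathbf 1_\Omega=\mathbb E\left[\mathbf 1_S\,;\,|S|\leq k\right]+\sum_{a\in\Omega}\Pr\left(a\in S,\ |S|>k\right)\mathbf 1_{\{a\}}\]
is a nonnegative combination of points of $B(\FF_k)$ of total weight at most $3$. Since $\mathbf 1_\Omega\in X_\Omega$, invariance gives $\alpha(\FF_k)\leq3/q\leq12N/k$.

For the lower bound let $M:=16k$ and $Y:=\{\pm1\}^M$. For a unit vector $p\in\FF_k$ on $Y$, inequality~\eqref{Eq: influence} gives
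\[\int_Y\Bigl(\sum_iy_i\Bigr)p^2d\mu=2\sum_i\langle y_iE_ip,\,p-E_ip\rangle\leq2\sum_i\|p-E_ip\|\leq2\sqrt{Mk}=\frac M2.\]
So $Y$ has scaling constant at least $2$. Let $N+1=2^l(M+1)$ and
\[\Omega:=\left(\mathbb F_2^l\times\{0,e_1,\dots,e_M\}\right)\setminus\{0\}\subseteq\mathbb F_2^l\times\mathbb F_2^M.\]
The affine functions on $X_\Omega$ are exactly the $2^l$-tuples of affine functions on $Y$. Hence $X_\Omega$ is affinely equivalent to the $2^l$-fold join of $Y$. By Lemma~\ref{Lem: Join} it has $\alpha(\FF_k)\geq1+2^l\geq N/(17k)$.
\end{proof}

\end{document}
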